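## Research Article

Claude

*Autonomous unpublished manuscript*

# Sharp Fluctuation Laws for Bounded Double Nets and Hierarchical Equilibrium Problems

We study how often a regularization path in a Hilbert space can move by a distance $\varepsilon$ when the upper level is not governed by a Banach contraction. Consider the double net $\{x_{s,t}\}$ of Yao, Liou, and Chen, whose upper operator $A$ is $\alpha$-inverse strongly monotone. For nets that stay in a ball of radius $R$, with a fixed bound on the upper-level data at its center, we prove that the worst-case number of $\varepsilon$-jumps of $Ax_{s,t}$ along decreasing parameter sequences is $\exp((\pi+o(1))R/(\alpha\varepsilon))$. For hierarchical equilibrium problems whose upper bifunction is $\mu$-strongly monotone and $L$-Lipschitz in its second variable, the worst-case number of jumps of the path itself is $\exp((\pi+o(1))L/(\mu\varepsilon))$. For viscosity approximation by weak contractions on bounded sets, we find the logarithmic asymptotics of the worst-case packing number for every convex modulus with zero slope at the origin. The upper bounds follow from one dimension-free inequality. The matching examples lie in $\ell^2$ and depend on $\varepsilon$.

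## 1. Introduction

Throughout, $H$ denotes a real Hilbert space and $D_R$ its closed ball of radius $R$ about the origin. For $\alpha>0$, an operator $A:H\to H$ is $\alpha$-inverse strongly monotone when

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad \forall x,y\in H.\tag{1.1}$$

The case $\alpha=1$ is firm nonexpansiveness. Given a $\beta$-inverse strongly monotone operator $B$ and a monotone bifunction $F$, write $\mathrm{EP}(F,B)$ for the set of $z$ with $F(z,y)+\langle Bz,y-z\rangle\ge0$ for every $y$. Yao, Liou, and Chen [1] studied the problem

$$x^*\in\mathrm{EP}(F,B),\quad\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in\mathrm{EP}(F,B).\tag{1.2}$$

They approached its solution set $\Omega$ through the double net

$$x_{s,t}=s\big[tf(x_{s,t})+(1-t)(x_{s,t}-\lambda Ax_{s,t})\big]+(1-s)T_r(x_{s,t}-rBx_{s,t}),\quad s,t\in(0,1).\tag{1.3}$$

Here $f$ is a $\rho$-contraction, $T_r$ is the resolvent of $F$, $0<\lambda<2\alpha$, and $0<r<2\beta$. Their theorem says that $\lim_{t\to0}\lim_{s\to0}x_{s,t}$ exists and lies in $\Omega$ whenever $\Omega\neq\emptyset$. Nets of this kind go back to Moudafi and Maingé [2], and their two limits cannot in general be merged [3].

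The proof in [1] uses weak compactness and gives no quantitative information. A uniform rate is impossible, since multiplying $F$ and $B$ by a small constant delays the net. For related obstructions to computable rates, see [4]. As in ergodic theory [5, 6], one may instead count how often the net moves.

For a family $(y_p)$ indexed by a partially ordered set, define

$$\begin{aligned}J_\varepsilon(y)&=\sup\{N:\ \exists\, p_1>\dots>p_N,\ \|y_{p_{j+1}}-y_{p_j}\|\ge\varepsilon\text{ for all }j<N\},\\ P_\varepsilon(y)&=\sup\{N:\ \exists\, p_1,\dots,p_N,\ \|y_{p_j}-y_{p_l}\|\ge\varepsilon\text{ for all }j\ne l\}.\end{aligned}\tag{1.4}$$

Pairs $(s,t)$ are ordered coordinatewise. Thus $J_\varepsilon-1$ is the number of $\varepsilon$-jumps, and $P_\varepsilon$ is the packing number. A bound on $J_\varepsilon$ yields a rate of metastability in which the counterfunction is iterated $J_\varepsilon$ times.

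For Browder's path, whose anchor is constant, $J_\varepsilon=O(\varepsilon^{-2})$. This estimate underlies a rate of Kohlenbach [7]. For Galerkin approximations on nested subspaces, polynomial bounds follow from the quasi-orthogonality theorems of Feischl [8] for linear problems and of Feischl and Niederkofler [9] for strongly monotone Lipschitz operators. These results do not cover the following three settings.

*Example 1.1.* In (1.3), the operator $A$ need not be strongly monotone, and the contraction constant of the bracket tends to $1$ as $t\to0$. Even bounded nets in the plane admit no uniform jump bound (Remark 3.5). The quantity to study is $Ax_{s,t}$, since (1.1) forces $A$ to be constant on $\Omega$.

*Example 1.2.* In a bilevel equilibrium problem (see [10]), the upper level is a bifunction $\Phi$ on a closed convex set $C$, and the path is given by

$$x_s\in C,\quad F(x_s,y)+s\Phi(x_s,y)\ge0,\quad\forall y\in C.\tag{1.5}$$

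Even if $\Phi$ is strongly monotone, the associated operator may be discontinuous or set-valued.

*Example 1.3.* For a nonexpansive map $T$, Suzuki [11] proved that the viscosity path

$$x_s=sf(x_s)+(1-s)Tx_s\tag{1.6}$$

still converges when $f$ is only a Meir–Keeler contraction. Kohlenbach and Pinto [12] obtained rates of metastability for this path by repeatedly nesting a rate for Browder's path.

We determine the worst case in each setting. Under the boundedness hypotheses of Theorems 3.4 and 3.6, the laws for the first two are

$$\sup\log J_\varepsilon(Ax_{s,t})\sim\frac{\pi R}{\alpha\varepsilon},\qquad \sup\log J_\varepsilon(x_s)\sim\frac{\pi L}{\mu\varepsilon}\qquad(\varepsilon\to0).\tag{1.7}$$

For packing numbers, $\pi$ is replaced by $\pi/\sqrt2$. In the third setting, on bounded sets, Theorem 3.7 gives a one-dimensional variational formula for the asymptotics of $\sup\log P_\varepsilon$. It applies to every convex modulus that does not force $f$ to be a Banach contraction. To our knowledge, neither these laws nor superpolynomial lower bounds for these paths have appeared before.

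The logarithm in (1.7) is related to the logarithmic growth of triangular truncation [13], a tool also used in [8]. Applied directly to separated points, that estimate gives only $\log P_\varepsilon=O(\varepsilon^{-2})$. We instead average over pairs of points with the discrete Mittag-Leffler distributions of [14]. This produces a differential inequality across scales (Theorem 3.1). The same kernel produces the extremal examples (Theorem 3.2).

## 2. Preliminaries

A bifunction $F:C\times C\to\mathbb R$ on a nonempty closed convex set is always assumed to have the following properties:

- (F1) $F$ vanishes on the diagonal;
- (F2) $F(x,y)+F(y,x)\le0$ on $C\times C$;
- (F3) each $F(\cdot,y)$ is upper semicontinuous along segments;
- (F4) each $F(x,\cdot)$ is convex and lower semicontinuous.

In (1.3) we take $C=H$. The point $T_rx$ is the unique $z$ with $rF(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y$, and $T_r$ is firmly nonexpansive [15]. The maps $I-\lambda A$ and $T_r(I-rB)$ are nonexpansive. Standard facts on convex functions and monotone operators are taken from [16].

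A finite sequence $(x_j,g_j)_{j=1}^N$ in $H\times H$ is called a *chain* if

$$\langle g_j,x_l-x_j\rangle\ge0\quad\text{whenever }j<l.\tag{2.1}$$

It is a *strict chain* if all these inequalities are strict. Lemmas 2.1 and 2.3 pass from regularization paths to chains and back.

**Lemma 2.1.** *Let $s_1>\dots>s_N>0$. If the sets $\{(x_j,g_j)\}$ and $\{(x_j,-s_jg_j)\}$ are monotone, then $(x_j,g_j)$ is a chain.*

*Proof.* For $j<l$, the two assumptions give
$$s_j\langle g_j,x_l-x_j\rangle\ge s_l\langle g_l,x_l-x_j\rangle\ge s_l\langle g_j,x_l-x_j\rangle.$$
Since $s_j>s_l$, (2.1) follows. $\square$

The next variant of Kirszbraun's theorem belongs to the extension theory of Grünbaum and Zarantonello [17] and Minty [18]. We include a proof.

**Lemma 2.2.** *Let $\varphi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\varphi(0)=0$. A map $f$ from a subset of $H$ into $H$ that satisfies $\|f(x)-f(y)\|^2\le\varphi(\|x-y\|^2)$ extends to $H$ with the same property.*

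*Proof.* By Zorn's lemma and the weak compactness of balls, it suffices to treat finitely many points $x_j$ and one new point $x$. We need $y$ with $\|y-f(x_j)\|^2\le\varphi(\|x-x_j\|^2)$ for all $j$.

For a probability vector $(w_j)$, the minimum of $\sum w_j\|y-f(x_j)\|^2$ over the convex hull of the $f(x_j)$ is $\frac12\sum w_jw_l\|f(x_j)-f(x_l)\|^2$. The minimax theorem therefore reduces the problem to

$$\sum_{j,l}w_jw_l\,\varphi(\|x_j-x_l\|^2)\le2\sum_jw_j\,\varphi(\|x-x_j\|^2).\tag{2.2}$$

On a finite set, $\varphi$ agrees with a nonnegative combination of functions $\min\{\cdot,c\}$, so assume that $\varphi=\min\{\cdot,c\}$. Let $E=\{j:\|x-x_j\|^2<c\}$. Pairs with an index outside $E$ contribute at most $2c\sum_{j\notin E}w_j$ to the left side. Expanding the squares about $x$ shows that the other pairs contribute at most $2\sum_{j\in E}w_j\|x-x_j\|^2$. This proves (2.2). $\square$

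**Lemma 2.3.** *Let $(x_j,g_j)$ be a strict chain with $\|x_j\|<R$. There are numbers $s_1>\dots>s_N>0$ and a firmly nonexpansive $T:H\to H$ such that*
$$T(D_R)\subset D_R,\qquad\emptyset\ne\mathrm{Fix}(T)\subset D_R,\qquad Tx_j=x_j+s_jg_j.$$

*Proof.* Put $s_j=\delta^j$ and $Wx_j=x_j+2s_jg_j$. For $j<l$,
$$\|Wx_j-Wx_l\|^2=\|x_j-x_l\|^2-4\delta^j\big(\langle g_j,x_l-x_j\rangle+O(\delta)\big).$$
For small $\delta>0$, the map $W$ is therefore nonexpansive with values in $D_R$. Extend it by Lemma 2.2, and set $T=\frac12(I+\mathrm{proj}_{D_R}W)$. Browder's theorem supplies a fixed point, and every fixed point lies in $D_R$. $\square$

From now on, $0<\sigma\le1/8$ and $\theta=\pi\sigma/2$. Complex powers and logarithms take their principal values. Set
$$h(\zeta)=\frac{e^\zeta}{1+e^\zeta},\qquad \ell_\vartheta(u)=\operatorname{Re}h(u+i\vartheta),\qquad u\in\mathbb R,\ |\vartheta|<\pi/2.$$

**Lemma 2.4.** *The following statements hold.*

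*(1) The function $\ell_\vartheta$ increases from $0$ to $1$. It satisfies $1-e^{-u}\le\ell_\vartheta(u)\le e^u$ and, for $\vartheta\ge0$,*

$$\sin\vartheta\;\ell_\vartheta'(u)\le\operatorname{Im}h(u+i\vartheta)\le\tan\vartheta\;\ell_\vartheta'(u).\tag{2.3}$$

*(2) For each $u\in\mathbb R$, there is a probability vector $(p_k(u))_{k\ge0}$ with*

$$\sum_kp_k(u)z^k=\frac1{1+e^u(1-z)^\sigma},\quad|z|\le1.\tag{2.4}$$

*Moreover, $p_0(u)\le e^{-u}$ and $\sum_kp_k(u)\min\{1,k/N\}\le2e^uN^{-\sigma}$ for every $N\ge1$.*

*(3) For each $v\in\mathbb R$, the function $c_v(k)=(1+e^v(ik)^\sigma)^{-1}$ is positive definite on $\mathbb Z$.*

*Proof.* Direct calculation gives
$$\ell_\vartheta'(u)=\frac{1+\cos\vartheta\cosh u}{2(\cosh u+\cos\vartheta)^2},\qquad\operatorname{Im}h(u+i\vartheta)=\frac{\sin\vartheta}{2(\cosh u+\cos\vartheta)}.$$
The ratio $(\cosh u+\cos\vartheta)/(1+\cos\vartheta\cosh u)$ lies in $[1,1/\cos\vartheta]$, which proves (2.3). The bounds on $\ell_\vartheta$ follow from $|1+e^{u+i\vartheta}|\ge\max\{1,e^u\}$.

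The function $q(z)=1-(1-z)^\sigma$ has nonnegative Taylor coefficients with sum $1$. The right side of (2.4) equals $\sum_{n\geq0}e^{nu}(1+e^u)^{-n-1}q(z)^n$, so it has the same property. Taking $z=0$ bounds $p_0$. Taking $z=e^{-1/N}$ and using $\min\{1,y\}\le2(1-e^{-y})$ gives the remaining estimate in (2).

Finally, $c_v$ is the pointwise limit, as $\delta\downarrow0$, of the positive definite functions $k\mapsto\sum_np_n(v-\sigma\log\delta)e^{-ikn\delta}$. $\square$

## 3. Main Results

We begin with the quantity that controls the length of a chain. Let $\Psi:[0,\infty)^2\to[0,\infty)$ be convex, with $\Psi(0,0)=0$. Assume that it is nondecreasing and $1$-Lipschitz in each variable. For a rectangle $Q=[a,a_1]\times[b,b_1]$ with $\Psi(a,b)>0$, define

$$\mathcal L(\Psi,Q)=\frac\pi2\sup_y\int_a^{a_1}\frac{\sqrt{y'(\xi)}}{\Psi(\xi,y(\xi))}\,d\xi.\tag{3.1}$$

The supremum is over nondecreasing absolutely continuous functions $y:[a,a_1]\to[b,b_1]$. Up to the factor $\pi/2$, this is a maximal length for the Lorentzian metric $d\xi\,d\eta/\Psi^2$.

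The Cauchy–Schwarz inequality, and in the last line the inequality $2\gamma\sqrt{y'}\le\gamma^2+y'$, give

$$\mathcal L(\Psi,Q)\le\begin{cases}\frac\pi2\sqrt{a_1/b},&\Psi(\xi,\eta)=\eta,\\[2pt] \frac\pi2\sqrt{b_1/a},&\Psi(\xi,\eta)=\xi,\\[2pt] \frac\pi{2\gamma}\log\frac{\Psi(a_1,b_1)}{\Psi(a,b)},&\Psi(\xi,\eta)=\frac12(\gamma^2\xi+\eta),\ 0<\gamma\le1.\end{cases}\tag{3.2}$$

**Theorem 3.1.** *Let $\Psi$ be as above, and let $(x_j,g_j)_{j=1}^N$, $N\ge2$, be a chain with*

$$\langle g_j-g_l,x_j-x_l\rangle\ge\Psi(\|x_j-x_l\|^2,\|g_j-g_l\|^2),\quad\forall j,l.\tag{3.3}$$

*Let $a,b\ge0$ satisfy $\omega:=\Psi(a,b)>0$, and assume one of the following:*

- *(P) $\|x_j-x_l\|^2\ge a$ and $\|g_j-g_l\|^2\ge b$ for all $j\ne l$;*
- *(J) $\|x_{j+1}-x_j\|^2\ge2a$ and $\|g_{j+1}-g_j\|^2\ge2b$ for all $j<N$.*

*Suppose that the $x_j$ lie in a ball of radius $R_1$ and the $g_j$ in a ball of radius $R_2$. Let $\Lambda$ bound all the numbers $\|x_j-x_l\|^2$, $\|g_j-g_l\|^2$, and $|\langle g_j,x_l-x_j\rangle|$. Put $Q=[a,2R_1^2+\omega]\times[b,2R_2^2+\omega]$. Then, for every $\sigma\in(0,1/8]$,*

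$$\log N\le(1+2\sigma)\,\mathcal L(\Psi,Q)+\frac2\sigma\log\frac{12\Lambda}{\sigma\omega}.\tag{3.4}$$

The proof consists of four conclusions. Extend both sequences with period $N$, and put
$$X_k=\frac1N\sum_{j=1}^N\|x_{j+k}-x_j\|^2,\qquad Y_k=\frac1N\sum_{j=1}^N\|g_{j+k}-g_j\|^2,$$
$$V_k=\frac1N\sum_{j=1}^N\langle g_j+g_{j+k},x_{j+k}-x_j\rangle.$$
Let $X(u)$, $Y(u)$, and $V(u)$ be their averages with weights $p_k(u)$. Write $E(u)=e^{-u}+2e^uN^{-\sigma}$.

*Conclusion 1.* The functions $X$ and $Y$ are smooth and nondecreasing, with $X\le2R_1^2$ and $Y\le2R_2^2$. Furthermore,

$$|V|\le\tan\theta\,\sqrt{X'Y'}.\tag{3.5}$$

*Proof.* In the complexification of $H$, expand $x_j=\sum_zz^j\hat x_z$ and $g_j=\sum_zz^j\hat g_z$ over the $N$th roots of unity. The terms $\langle g_j,x_j\rangle$ cancel in $V_k$. Parseval's identity thus gives
$$X_k=2\sum_{z\ne1}\|\hat x_z\|^2\operatorname{Re}(1-z^k),\qquad V_k=2i\sum_{z\ne1}\operatorname{Im}(z^k)\,(\hat x_z,\hat g_z),$$
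and the analogous formula for $Y_k$.

By (2.4), $1-\sum_kp_k(u)z^k$ equals $h_z(u):=h(u+\sigma\log(1-z))$. Hence

$$X=2\sum_{z\ne1}\|\hat x_z\|^2\operatorname{Re}h_z,\qquad|V|\le2\sum_{z\ne1}\|\hat x_z\|\|\hat g_z\|\,|\operatorname{Im}h_z|.\tag{3.6}$$

Since $|\sigma\arg(1-z)|<\theta$, Lemma 2.4(1) and complex conjugation give $|\operatorname{Im}h_z|\le\tan\theta\,(\operatorname{Re}h_z)'$. Monotonicity follows, and the Cauchy–Schwarz inequality gives (3.5). Finally,

$$X\le2\sum_{z\ne1}\|\hat x_z\|^2=\frac1{N^2}\sum_{j,l}\|x_j-x_l\|^2\le\min\{2R_1^2,\Lambda\}.\tag{3.7}$$

The same argument applies to $Y$. $\square$

*Conclusion 2.* We have $V\ge\Psi(X,Y)-2\Lambda E$.

*Proof.* The $j$th summand of $V_k$ is
$$\langle g_{j+k}-g_j,x_{j+k}-x_j\rangle+2\langle g_j,x_{j+k}-x_j\rangle.$$
By (3.3) and Jensen's inequality, the first term has average at least $\Psi(X,Y)$. The second is nonnegative when $j+k\le N$. It is at least $-2\Lambda$ for each of the other $\min\{k,N\}$ indices. Now apply Lemma 2.4(2). $\square$

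*Conclusion 3.* For $u\ge0$, we have $X\ge a-\Lambda E$ and $Y\ge b-\Lambda E$.

*Proof.* Note that $a,b\le\Lambda$. Under (P), $X_k\ge a$ for $0<k<N$. The other values of $k$ have total weight at most $E(u)$, so the claim follows.

Under (J), put $d=|1-z|\in(0,2]$. Lemma 2.4(1) gives
$$\operatorname{Re}h_z\ge\frac{d^2}4\operatorname{Re}h_z\ge\frac{d^2}4(1-e^{-u}d^{-\sigma})\ge\frac{d^2}4-e^{-u}.$$
By (3.6) and (3.7),
$$X(u)\ge\tfrac12X_1-\Lambda e^{-u}\ge a-a/N-\Lambda e^{-u}\ge a-\Lambda E(u).$$
The proof for $Y$ is identical. $\square$

*Conclusion 4.* Inequality (3.4) holds.

*Proof.* Put $u_0=\log(12\Lambda/(\sigma\omega))$. This is positive because $\omega\le a+b\le2\Lambda$. We may assume that $\sigma\log N>2u_0$.

On the interval $[u_0,\sigma\log N-u_0]$ we have $\Lambda E\le\sigma\omega/4$. The curve $(\tilde X,\tilde Y)=(X+\sigma\omega/4,\,Y+\sigma\omega/4)$ therefore lies in $Q$, and
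$$\tan\theta\sqrt{\tilde X'\tilde Y'}\ge V\ge\Psi(\tilde X,\tilde Y)-\sigma\omega\ge(1-\sigma)\Psi(\tilde X,\tilde Y)>0.$$
In particular, $\tilde X'>0$. The curve is thus the graph of a function that becomes admissible in (3.1) after extension by constants. Dividing by $\Psi$ and integrating, we obtain
$$\sigma\log N-2u_0\le\frac{2\tan\theta}{\pi(1-\sigma)}\,\mathcal L(\Psi,Q).$$
For $\sigma\le1/8$, we have $\tan\theta/(\theta(1-\sigma))\le1+2\sigma$. This proves Theorem 3.1. $\square$

The next theorem constructs long chains. We regard $L^2((0,a_1);\mathbb C^N)$ as a real Hilbert space, so it is isometric to $\ell^2$. Complex inner products are linear in the first argument.

**Theorem 3.2.** *Let $0<a<a_1$. Let $\kappa:(0,a_1)\to\mathbb C$ be bounded and measurable, real on $(0,a)$, and have nonnegative real and imaginary parts. Put $m(\xi)=\int_0^\xi\operatorname{Re}\kappa$, assume that $m(a)>0$, and set*
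$$S=\frac\pi2\int_a^{a_1}\frac{\operatorname{Im}\kappa}{m}\,d\xi.$$
*For every $\sigma\in(0,1/8]$ and integer $K\ge1$, there are $N$ and $x_1,\dots,x_N\in L^2((0,a_1);\mathbb C^N)$ such that $(x_j,\kappa x_j)$ is a strict chain and*

$$\log N\ge(1-2\sigma)S-\frac6\sigma\log\frac{4m(a_1)}{\sigma m(a)}-2\log K.\tag{3.8}$$

*They have the following additional properties:*

1. *$|x_j(\xi)|^2=1/2$ for all $\xi$;*
2. *$|x_{j+1}(\xi)-x_j(\xi)|^2=2-1/K$ for $\xi<a$;*
3. *if $K=1$ and $j\ne l$, then $|x_j(\xi)-x_l(\xi)|^2\le1$, with equality for $\xi<a$.*

*Proof.* Put $\tau_0=\log(4m(a_1)/(\sigma m(a)))$ and $U_1=2\tau_0+\sigma\log K$. Let $\Gamma$ be the continuous function with $\Gamma(0)=0$ that has slope $1/3$ on $[0,3U_1]$ and slope $1-\sigma$ afterwards. Define
$$\nu(\xi)=\sin\theta\int_a^\xi\frac{\operatorname{Im}\kappa}m,\qquad u=\Gamma\circ\nu,\qquad U=u(a_1),\qquad N=1+\lfloor e^{(U-2\tau_0)/\sigma}\rfloor.$$
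We have $\Gamma(v)\ge(1-\sigma)v-2U_1$ and $\nu(a_1)=\sigma S\sin\theta/\theta$. Since $(1-\sigma)\sin\theta/\theta\ge1-2\sigma$, inequality (3.8) follows.

Consider the positive definite functions
$$\gamma_\xi(k)=\begin{cases}\gamma_0(k):=(-1)^k(1-|k|/K)_+,&\xi<a,\\ c_{\tau_0-u(\xi)}(k),&\xi\ge a.\end{cases}$$
The first is positive definite because the Fejér kernel is nonnegative, and the second by Lemma 2.4(3). Let $x_j(\xi)$ be the $j$th row of the positive square root of the matrix $[\frac12\gamma_\xi(l-j)]_{j,l}$. These functions are measurable, and $2(x_j(\xi),x_l(\xi))=\gamma_\xi(l-j)$. Properties 1–3 follow, using Lemma 2.4(1).

It remains to prove the chain inequality. Fix $j<l$, and put $k=l-j$, $\tau=\tau_0+\sigma\log k$, and $\ell=\ell_\theta$. Then $\tau_0\le\tau\le U-\tau_0$. For $\xi\ge a$, we have $1-\gamma_\xi(k)=h(\tau-u(\xi)+i\theta)$. The left inequality in (2.3) and an integration by parts give

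$$\begin{aligned}2\langle\kappa x_j,x_l-x_j\rangle&=-\operatorname{Re}\int_0^{a_1}\kappa\,(1-\gamma_\xi(k))\,d\xi\\ &\ge-m(a)(1-\gamma_0(k))-\int_a^{a_1}m'\,\ell(\tau-u)+\int_a^{a_1}m\,\nu'\,\ell'(\tau-u)\\ &=m(a)\gamma_0(k)-m(a)(1-\ell(\tau))-m(a_1)\ell(\tau-U)\\ &\qquad+\int_a^{a_1}m\,(\nu'-u')\,\ell'(\tau-u).\end{aligned}\tag{3.9}$$

The two subtracted terms in the last expression total at most $2m(a_1)e^{-\tau_0}=\sigma m(a)/2$. Almost everywhere, $\nu'-u'\ge\sigma u'$, and $\nu'-u'=2u'$ on $\{u<U_1\}$. Also, for $U_2\in[\tau+\tau_0,U]$,
$$\int_{\{u<U_2\}}u'\,\ell'(\tau-u)=\ell(\tau)-\ell(\tau-U_2)\ge1-2e^{-\tau_0}\ge1-\sigma/2.$$

If $k\ge K$, take $U_2=U$. Since $\gamma_0(k)=0$, the last expression in (3.9) is at least $m(a)[\sigma(1-\sigma/2)-\sigma/2]>0$.

If $k<K$, take $U_2=\min\{U,U_1\}$. Since $\gamma_0(k)\ge-1$, that expression is at least $m(a)[2(1-\sigma/2)-1-\sigma/2]>0$. $\square$

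*Example 3.3.* Fix $\varrho>0$, $\sigma$, and $K$. For $0<a<1$, take $a_1=\sqrt a$ and
$$\kappa(\xi)=1\quad(\xi<a),\qquad\kappa(\xi)=1+i\varrho\sqrt{2a}/\xi\quad(\xi\ge a).$$
Then $m(\xi)=\xi$ and $S=\pi\varrho(1-\sqrt a)/\sqrt{2a}$. The chain of Theorem 3.2 satisfies

$$\|x_j\|^2=\frac{\sqrt a}2,\qquad\|(\kappa-1)x_j\|\le\varrho,\qquad\liminf_{a\to0}\sqrt{2a}\,\log N\ge(1-2\sigma)\pi\varrho.\tag{3.10}$$

Consecutive points have squared distance at least $(2-1/K)a$. If $K=1$, all distinct points have squared distance at least $a$.

We can now treat the double net.

**Theorem 3.4.** *Fix $\alpha,R>0$, $\lambda\in(0,2\alpha)$, $\rho\in[0,1)$, and $L\ge0$. Consider all nets (1.3), in all real Hilbert spaces, for which $\Omega\ne\emptyset$, $\|A0\|\le L$, $\|f(0)\|\le L$, and $\{x_{s,t}\}\subset D_R$. With suprema taken over this class,*

$$\lim_{\varepsilon\to0}\varepsilon\sup\log J_\varepsilon(Ax_{s,t})=\frac{\pi R}\alpha,\qquad\lim_{\varepsilon\to0}\varepsilon\sup\log P_\varepsilon(Ax_{s,t})=\frac{\pi R}{\sqrt2\,\alpha}.\tag{3.11}$$

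*The limits are unchanged if we require $H=\ell^2$, $F=0$, $f=0$, and $A$ linear.*

We prove this in three further conclusions. Implied constants depend only on the five fixed parameters. With $T=T_r(I-rB)$ and $G_t=t(I-f)+(1-t)\lambda A$, equation (1.3) becomes

$$(I-T)x_{s,t}=-\frac s{1-s}\,G_tx_{s,t}.\tag{3.12}$$

*Conclusion 5.* The upper bounds in (3.11) hold for the paths $s\mapsto Ax_{s,t}$, uniformly in $t$.

*Proof.* Let $x_j=x_{s_j,t}$, where $s_1>\dots>s_N$. By (3.12) and Lemma 2.1, $(x_j,G_tx_j)$ is a chain. In both cases below, we may take $R_1=R$ and $R_2,\Lambda=O(1)$.

Suppose that $t\le\varepsilon^{3/2}$. The map $G_t/(2t+(1-t)\lambda/\alpha)$ is a convex combination of $(I-f)/2$ and $\alpha A$, so it is firmly nonexpansive. Its values $g_j$ at the points $x_j$ satisfy (3.3) with $\Psi=\eta$. Moreover, $\|g_j-\alpha Ax_j\|=O(\varepsilon^{3/2})$.

We apply Theorem 3.1 with $a=0$. We can take $b=(1-o(1))\alpha^2\varepsilon^2/2$ for jumps and $b=(1-o(1))\alpha^2\varepsilon^2$ for packings. By (3.2), for each fixed $\sigma$,
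$$\log N\le(1+2\sigma)\frac\pi2\sqrt{\frac{2R^2+b}b}+o(1/\varepsilon).$$
Let $\varepsilon\to0$ and then $\sigma\to0$ to obtain the two constants in (3.11).

Suppose instead that $t>\varepsilon^{3/2}$, and put $\gamma^2=(1-\rho)\varepsilon^{3/2}$. The map $I-G_t$ is $(1-\gamma^2)$-Lipschitz. Hence $g_j=G_tx_j$ satisfies (3.3) with $\Psi=\frac12(\gamma^2\xi+\eta)$. Since $\|x-y\|\ge\alpha\|Ax-Ay\|$, we can take $a=\alpha^2\varepsilon^2/2$ and $b=0$. Now (3.2) and (3.4) give
$$\log N=O(\varepsilon^{-3/4}\log(1/\varepsilon))=o(1/\varepsilon).\qquad\square$$

*Conclusion 6.* The upper bounds in (3.11) hold for the whole double net.

*Proof.* Let $x=x_{s,t}$ and $x'=x_{s,t'}$. By (3.12) and the monotonicity of $I-T$, we have $\langle G_tx-G_{t'}x',x-x'\rangle\le0$. Therefore
$$\min\{(1-\rho)\alpha^2,\lambda\alpha\}\|Ax-Ax'\|^2\le\langle G_tx-G_tx',x-x'\rangle\le2R\|G_{t'}x'-G_tx'\|=O(|t-t'|).$$
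We can thus divide $(0,1)$ into $O(\varepsilon^{-4})$ intervals on each of which $t\mapsto Ax_{s,t}$ varies by at most $\varepsilon^2$, for every $s$.

Group the parameters in (1.4) according to these intervals. For a decreasing sequence, each group consists of consecutive terms. Within each group, replace $t$ by one fixed value from its interval. The relevant distances remain at least $\varepsilon-2\varepsilon^2>0$, so Conclusion 5 bounds the size of the group. The number of groups adds only $O(\log(1/\varepsilon))$ to $\log N$. $\square$

*Conclusion 7.* The lower bounds in (3.11) hold.

*Proof.* Use Example 3.3 with $\varrho<R$. Let $A$ be multiplication by $1/(\alpha\kappa)$. It is linear, and it satisfies (1.1) because $\operatorname{Re}\kappa=1$. Put $z_j=\kappa x_{N+1-j}$, so that $Az_j=x_{N+1-j}/\alpha$. By (3.10), $\|z_j\|<R$ when $a$ is small.

Property 1 of Theorem 3.2 shows that $\langle\kappa x_j,x_j\rangle$ does not depend on $j$. Thus, for $j<l$,
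$$\langle x_l,\kappa x_j-\kappa x_l\rangle=\langle\kappa x_j,x_l-x_j\rangle>0.$$
Hence $(z_j,Az_j)$ is a strict chain. Set $f=0$, and fix $t>0$ so small that $(z_j,G_tz_j)$ is also a strict chain. Let $T$ and $s_j$ be given by Lemma 2.3 for this chain.

Take $F=0$, $B=I-T$, and $r=\beta=1$. Then $\mathrm{EP}(F,B)=\mathrm{Fix}(T)$ is nonempty, bounded, closed, and convex, so $\Omega\ne\emptyset$. The contraction defining (1.3) maps $D_R$ into itself, so the entire net lies in $D_R$. By (3.12), $x_{s,t}=z_j$ for $s=s_j/(1+s_j)$.

For packings, choose $K=1$ and $a=\alpha^2\varepsilon^2$. For jumps, choose $a=\alpha^2\varepsilon^2/(2-1/K)$. Apply (3.10), and then let $\sigma\to0$, $\varrho\to R$, and, for jumps, $K\to\infty$. This proves Theorem 3.4. $\square$

*Remark 3.5.* One cannot replace $Ax_{s,t}$ by $x_{s,t}$. In $\mathbb R^2$, take $A(v,w)=(v/\alpha,0)$ and $z_j=\frac R2(j/N,(-1)^j)$. Then $(z_j,Az_j)$ is a strict chain. The construction in Conclusion 7 gives a net in $D_R$ with $J_R(x_{s,t})\ge N$, and $N$ is arbitrary.

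Strong monotonicity does control the points themselves, with no modulus of continuity for the associated operator.

**Theorem 3.6.** *Fix $\mu,L>0$. Consider all nonempty closed convex sets $C$ in real Hilbert spaces and all bifunctions $F,\Phi$ on $C$ that satisfy (F1)–(F4) and*
$$\Phi(x,y)+\Phi(y,x)\le-\mu\|x-y\|^2,\qquad|\Phi(x,y)-\Phi(x,z)|\le L\|y-z\|.$$
*Let $x_s$ solve (1.5), for those $s>0$ for which a solution exists; it is then unique. With suprema taken over this class,*

$$\lim_{\varepsilon\to0}\varepsilon\sup\log J_\varepsilon(x_s)=\frac{\pi L}\mu,\qquad\lim_{\varepsilon\to0}\varepsilon\sup\log P_\varepsilon(x_s)=\frac{\pi L}{\sqrt2\,\mu}.\tag{3.13}$$

*Proof.* Rescaling $\Phi$ and $s$, we may assume that $\mu=1$. Extend $\Phi(x_s,\cdot)$ to a convex $L$-Lipschitz function on $H$. The point $x_s$ minimizes $F(x_s,\cdot)+s\Phi(x_s,\cdot)$ over $C$. The subdifferential sum rule therefore gives $g_s\in D_L$ with
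$$\Phi(x_s,y)\ge\langle g_s,y-x_s\rangle,\qquad F(x_s,y)\ge-s\langle g_s,y-x_s\rangle,\qquad\forall y\in C.$$
It follows that $\{(x_s,-sg_s)\}$ is monotone and that the pairs $(x_s,g_s)$ satisfy (3.3) with $\Psi=\xi$. In particular, the path has diameter at most $2L$.

Apply Lemma 2.1 and Theorem 3.1 with $b=0$, $R_2=L$, and $\Lambda=4L^2$. Take $a=\varepsilon^2/2$ for jumps and $a=\varepsilon^2$ for packings. By (3.2), $\mathcal L\le\frac\pi2\sqrt{(2L^2+a)/a}$. Letting $\varepsilon\to0$ and then $\sigma\to0$ gives both upper bounds.

For the lower bounds, use Example 3.3 with $\varrho<L$. Let $Z$ be multiplication by $\kappa-1$, which is a bounded skew operator. Define
$$M=(Z^{-1}+N_{D_\varrho})^{-1},$$
where $N_{D_\varrho}$ is the normal cone and inverses are taken as relations. By Rockafellar's sum theorem, $M$ is maximal monotone. Its range lies in $D_\varrho$, so its domain is $H$. By (3.10), $Zx_j\in Mx_j$.

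Let $C$ be the closed ball of radius $a^{1/4}$ about the origin. Apply Lemma 2.3 to $(x_j,\kappa x_j)$ in this ball, and set
$$F(x,y)=\langle x-Tx,y-x\rangle,\qquad\Phi(x,y)=\sup_{v\in Mx}\langle x+v,y-x\rangle.$$
The bifunction $\Phi$ is $1$-strongly monotone. Its Lipschitz constant in $y$ is at most $a^{1/4}+\varrho$, which is less than $L$ for small $a$. It is upper semicontinuous in $x$, since $M$ has bounded range and a sequentially strong–weak closed graph. The remaining conditions are immediate.

Each $x_j$ solves (1.5) with $s=s_j$. We finish as in Conclusion 7, with $\alpha=1$ and $\varrho\to L$. $\square$

We turn to weak contractions. A *modulus* is a convex function $\chi$ on $[0,\infty)$ with $\chi(0)=0$ and $0<\chi(\xi)\le\xi$ for $\xi>0$. In particular, $0\le\chi'\le1$. We call $f$ a *$\chi$-contraction* if

$$\|f(x)-f(y)\|^2\le\|x-y\|^2-\chi(\|x-y\|^2).\tag{3.14}$$

Every Meir–Keeler contraction on a convex set has a modulus. Indeed, for each $d>0$ it contracts distances of at least $d$ by some factor $1-\delta(d)\in(0,1)$ [11, 12]. One can take $\chi(\xi)=\sup_d\delta(d)(\xi-d^2)_+$.

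Fix $R>0$. Let $P_\chi(\varepsilon)$ and $J_\chi(\varepsilon)$ be the suprema of $P_\varepsilon(x_s)$ and $J_\varepsilon(x_s)$ over the paths (1.6). Here $H$ is arbitrary, $C\subset D_R$ is nonempty, closed, and convex, $T:C\to C$ is nonexpansive, and $f:C\to C$ is a $\chi$-contraction. For $0<\varepsilon<1$, define

$$\mathcal L_\chi(\varepsilon)=\pi\sup_y\int_{\varepsilon^2}^1\frac{\sqrt{y'(\xi)}}{\chi(\xi)+y(\xi)}\,d\xi,\tag{3.15}$$

where $y$ is nonnegative, nondecreasing, and absolutely continuous.

**Theorem 3.7.** *Let $\chi$ be a modulus with $\chi'(0+)=0$. As $\varepsilon\to0$,*

$$\log P_\chi(\varepsilon)\sim\mathcal L_\chi(\varepsilon),\qquad\log P_\chi(\varepsilon)\le\log J_\chi(\varepsilon)\le(1+o(1))\,\mathcal L_\chi(\varepsilon/\sqrt2).\tag{3.16}$$

*Proof.* We first record two estimates. Taking $y=\chi$ in (3.15) gives $\mathcal L_\chi\ge\frac\pi2\int_{\varepsilon^2}^1(\log\chi)'/\sqrt{\chi'}$. Since $\chi'(0+)=0$,

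$$\log(1/\chi(\varepsilon^2))=o(\mathcal L_\chi(\varepsilon)).\tag{3.17}$$

Next, if $\chi+y\ge c$ on an interval $I$, the Cauchy–Schwarz inequality gives

$$\int_I\frac{\sqrt{y'}}{\chi+y}\le\Big(|I|\int_I\frac{(\chi+y)'}{(\chi+y)^2}\Big)^{1/2}\le\sqrt{|I|/c}.\tag{3.18}$$

For the upper bounds, put $g_s=x_s-f(x_s)$. Inequality (3.14) gives (3.3) with $\Psi=\frac12(\chi(\xi)+\eta)$. Since $(I-T)x_s=-\frac s{1-s}g_s$, Lemma 2.1 applies.

Use Theorem 3.1 with $a=\varepsilon^2$, $b=0$, and $\Lambda=16R^2$. By (3.18), the range $\xi\ge1$ contributes only $O(1)$, so $\mathcal L(\Psi,Q)\le\mathcal L_\chi(\varepsilon)+O(1)$. By (3.17), the last term of (3.4) is negligible for fixed $\sigma$. This proves the upper bound for packings. The choice $a=\varepsilon^2/2$ gives the one for jumps. Also, $P_\chi\le J_\chi$ because the parameter set is totally ordered.

For the lower bound, fix $\delta\in(0,1)$. Choose $0<a_1<\min\{1,2R^2\}$ with $\chi'\le\delta/2$ on $(0,a_1)$. Let $a=\varepsilon^2<a_1$, and choose $y$ for which the expression in (3.15) is within $1$ of $\mathcal L_\chi(\varepsilon)$. Put $\psi=\sqrt{y'}$ on
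$$\{\xi\in(a,a_1):\ y(\xi)\le1,\ y'(\xi)\le\delta/2\},$$
and put $\psi=0$ elsewhere.

By (3.18), the interval on which $\xi\ge a_1$ or $y>1$ contributes at most $\chi(a_1)^{-1/2}$ to the integral in (3.15). On the other discarded part, $\sqrt{y'}\le\sqrt{2/\delta}\,y'$. That part contributes at most $\sqrt{2/\delta}\log(1+1/\chi(a))$. Hence (3.17) gives

$$\pi\int_a^{a_1}\frac\psi{\chi+y}\ge(1-o(1))\,\mathcal L_\chi(\varepsilon).\tag{3.19}$$

Apply Theorem 3.2 with $K=1$ and
$$\kappa=1-\sqrt{1-\chi'-\psi^2}+i\psi.$$
For $0\le v\le\delta$, we have $v/2\le1-\sqrt{1-v}\le(1+\delta)v/2$. Therefore $m(a)\ge\chi(a)/2$, $m(a_1)\le1$, and $m\le\frac{1+\delta}2(\chi+y)$ on $(a,a_1)$. By (3.8), (3.17), and (3.19),

$$\log N\ge\Big(\frac{1-2\sigma}{1+\delta}-o(1)\Big)\mathcal L_\chi(\varepsilon).\tag{3.20}$$

The points $x_j$ are pairwise at distance at least $\varepsilon$, and $\|x_j\|<R$.

Define $f(x_j)=(1-\kappa)x_j$, and note that $|1-\kappa|^2=1-\chi'$. For $j\ne l$, the function $d(\xi)=|x_j(\xi)-x_l(\xi)|^2$ takes values in $[0,1]$. Since $\chi'$ is nondecreasing, $\int\chi'd\ge\chi(\int d)$. Thus
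$$\|f(x_j)-f(x_l)\|^2=\int(1-\chi')\,d\le\|x_j-x_l\|^2-\chi(\|x_j-x_l\|^2).$$
Extend $f$ by Lemma 2.2, with $\varphi(\xi)=\xi-\chi(\xi)$, and compose it with the projection onto $D_R$. The result is a $\chi$-contraction of $D_R$ with the same values at the $x_j$.

Finally, apply Lemma 2.3 to $(x_j,\kappa x_j)$. For the resulting $T$, the path (1.6) passes through $x_j$ at $s=s_j/(1+s_j)$. Since $\sigma$ and $\delta$ are arbitrary, (3.20) completes the proof. $\square$

Particular moduli give explicit growth rates.

**Corollary 3.8.** *Suppose that a modulus satisfies $\chi(\xi)=c\xi^{1+q}$ near $0$, where $c,q>0$. There is $k_q\in(0,\infty)$, depending only on $q$, such that*
$$\log P_\chi(\varepsilon)\sim k_q\,c^{-1/2}\varepsilon^{-q}.$$
*Moreover, $\log J_\chi(\varepsilon)$ has exact order $\varepsilon^{-q}$.*

*Proof.* Suppose that the formula for $\chi$ holds on $[0,\xi_0]$, where $0<\xi_0\le1$. By (3.18), the rest of the range in (3.15) contributes $O(1)$. Rescale $\xi$ by $\varepsilon^2$ and $y$ by $c\varepsilon^{2+2q}$ to get
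$$\mathcal L_\chi(\varepsilon)=c^{-1/2}\varepsilon^{-q}\,\pi\sup_y\int_1^{\xi_0/\varepsilon^2}\frac{\sqrt{y'}}{\xi^{1+q}+y}\,d\xi+O(1).$$
The supremum is positive and increases as $\varepsilon\downarrow0$. Applying (3.18) on dyadic intervals bounds it by $\sum_{n\ge0}2^{-nq/2}$. It therefore has a finite positive limit, and Theorem 3.7 applies. $\square$

**Corollary 3.9.** *For a modulus $\chi$, the number $J_\chi(\varepsilon)$ is bounded by a power of $1/\varepsilon$ as $\varepsilon\to0$ if and only if $\chi'(0+)>0$. In that case every $\chi$-contraction is a Banach contraction.*

*Proof.* If $\chi'(0+)=\gamma^2>0$, then $\chi(\xi)\ge\gamma^2\xi$. Theorem 3.1 and the last line of (3.2) give $\log J_\chi=O(\log(1/\varepsilon))$. If $\chi'(0+)=0$, then (3.16), (3.17), and $\chi(\varepsilon^2)\le\varepsilon^2$ show that $\log J_\chi(\varepsilon)/\log(1/\varepsilon)\to\infty$. $\square$
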